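# Attainable solutions of the density coupling scheme for Hamilton–Jacobi equations beyond caustics

Claude

*Autonomous unpublished manuscript*

**Abstract.** The density coupling scheme of Cui, Liu and Zhou continues a solution of a Hamilton–Jacobi equation past its caustics by fitting a gradient field to the momenta of characteristics sampled from an initial density. We determine which continuations can be obtained by changing this density. In dimension $d\ge3$, under a nondegeneracy condition that holds for generic initial data, every time-dependent gradient field that agrees with the classical one until the first caustic is a strong $L^2_{\rm loc}$ limit of exact minimizers. The statement is false for $d\le2$. As a consequence, for mechanical Hamiltonians and a generic density, the minimizer solves the equation on no open set after the first caustic, even where only one characteristic arrives.

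**Key words.** Hamilton–Jacobi equation, caustics, density coupling, weighted least squares, high-contrast media

**MSC codes.** 35F21, 65M75, 49J45, 35B27

## 1. Introduction

This paper studies what regression along characteristics computes for the Hamilton–Jacobi (HJ) equation
$$\partial_tu+H(x,\nabla u)=0,\qquad u(x,0)=g(x),\qquad (x,t)\in\mathbb R^d\times[0,T],\tag{1.1}$$
after the time $T_*$ at which the classical solution breaks down.

Several continuations are in use. The learning methods of [8, 11] aim at the viscosity solution, and [9] examines when minimizing a residual selects the intended solution. Other approaches keep all branches, as a measure on phase space [2] or through generating families [10].

Cui, Liu and Zhou [7] proposed a further continuation, designed for high dimensions. Let $(X_t(y),P_t(y))$ be the Hamiltonian trajectory starting at $(y,\nabla g(y))$. They sample $y$ from a density $\rho$ and minimize
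$$\mathscr L_\rho(\psi)=\int_0^T\!\!\int_{\mathbb R^d}|\nabla\psi(X_t(y),t)-P_t(y)|^2\rho(y)\,dy\,dt.\tag{1.2}$$
Before $T_*$, every positive density gives $\nabla u$. After $T_*$, they regard the minimizer $\psi_\rho$ as a *weighted solution*. They leave open its dependence on $\rho$ and its relation to the viscosity solution [7, section 5 and Appendix D].

We ask the inverse question: **which fields can be obtained as weighted solutions by choosing $\rho$?** One might expect a small family. The minimizer is built from averages of finitely many bounded momenta, it has only one momentum to match in part of space, and a single function of $d$ variables has to serve at all times.

We prove that for $d\ge3$ and generic data, the closure of this family has no constraint after $T_*$ other than being a gradient (Theorem 2.3). It contains the viscosity gradient, the continuation by zero, and fields far larger than any sampled momentum. The dimension threshold is sharp (Theorem 4.1). Analytic continuation in $\rho$ then gives a statement about generic densities (Corollary 4.2).

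The density is built in four steps.

1. Mass near a curve of initial points forces $\psi\circ X_t$ minus the action to be nearly constant along the curve. We call such a curve a wire.
2. When the images of two wires touch, their constants differ by a difference of actions. A chain of such contacts produces any prescribed difference.
3. Each contact lasts only for a short time slot. One stationary density can therefore prescribe different values at different times.
4. For $d\ge3$, generic wires have no accidental contacts and have zero capacity. A chain then has almost no effect outside its slot.

Section 2 states the main theorem and reduces it to one time window. Section 3 carries out these steps, and section 4 gives the consequences.

The closest earlier ideas come from homogenization. Thin conducting fibres create nonlocal effects in three dimensions, a phenomenon going back to Fenchenko and Khruslov; see [3, 5]. Camar-Eddine and Seppecher [5] proved that for $d\ge3$ the Mosco closure of the diffusion functionals is the set of Dirichlet forms. We borrow the use of thin wires from this literature, though none of its theorems. There, one designs the coefficient of a single elliptic problem. Here, one density determines both the coefficient and the source for a continuum of problems, and the timed contacts are the new ingredient. The result also contrasts with full-rank least squares in finite dimensions, where the solutions stay bounded as the weights vary [4, 12].

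## 2. Weighted solutions beyond caustics

In this section we fix the assumptions, define the minimizer of (1.2), and state the main theorem.

### 2.1. Characteristics and assumptions

Throughout, $H$ and $g$ are smooth, $\partial_p^2H\succeq\alpha I$ with $\alpha>0$, and $\nabla g,\nabla^2g$ are bounded. We also assume that $H$ and each of its derivatives are bounded on $\mathbb R^d\times B_R$ for every $R$.

Conservation of energy bounds $P_t(y)$, and hence $X_t(y)-y$, for $t\le T$. Thus $X_t$ is proper, has degree one, and is onto. The action satisfies
$$S_t=g+\int_0^t\big(P_s\cdot\dot X_s-H(X_s,P_s)\big)ds,\qquad \nabla S_t=DX_t^\top P_t.\tag{2.1}$$

Distinct characteristics that meet have distinct momenta $p,p'$ there. A time $s$ later, their positions satisfy $(x-x')\cdot(p-p')\ge(\alpha s-Cs^2)|p-p'|^2$. Hence there is $\tau>0$ such that
$$\text{two distinct characteristics meet at most once in any time interval of length }\tau.\tag{2.2}$$

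Put
$$\Sigma_t=\{\det DX_t=0\},\qquad \Sigma_t'=\{\operatorname{rank}DX_t\le1\},\qquad T_*=\inf\{t\ge0:\Sigma_t\ne\emptyset\},$$
and assume $T_*<T$. The caustic $X_t(\Sigma_t)$ is closed. For $t<T_*$, the map $X_t$ is a diffeomorphism and $u=S_t\circ X_t^{-1}$ is the classical solution.

We write $\dim E\le k$ if $E$ is covered by countably many smooth images of manifolds of dimension at most $k$. Smooth maps do not raise this dimension, and preimages under submersions preserve codimension bounds. By Sard's theorem, a smooth map into $\mathbb R^k$, restricted to such an $E$, has a countable fibre over almost every point.

Our nondegeneracy conditions are:

- **(N1)** $\dim\Sigma_t\le d-1$ for every $t\in[0,T]$.
- **(N2)** $\Sigma'_t$ is countable for almost every $t\in[0,T]$.

Condition (N1) is assumed from now on. Both conditions are generic, by the next result, which is proved in Appendix A.

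**Proposition 2.1.** *Condition (N1) holds if $H$ and $g$ are real analytic. If $d\ge3$, then for any $H$ and $g$, both conditions hold with initial datum $g+\tilde g$ for almost every trigonometric polynomial $\tilde g$ of degree at most three.*

### 2.2. The regression problem

A *weight* is a smooth, positive, integrable function $\rho$. Its normalization does not affect the minimizer. By (N1), its image under $X_t$ has the density
$$\rho_t(x)=\sum_{X_t(y)=x}\frac{\rho(y)}{|\det DX_t(y)|}.$$
On each compact set, $\rho_t$ has a positive lower bound independent of $t$.

Let $\mathcal G$ be the space of fields that belong to every $L^2(B_R\times(0,T))$ and are spatial gradients for almost every $t$. It carries the topology of these seminorms. The fields $\nabla\psi$ with $\psi\in C_c^\infty(\mathbb R^d\times[0,T])$ are dense in $\mathcal G$.

Let $\mathcal V_\rho$ be the closure in $L^2(\rho\,dy\,dt)$ of the corresponding fields $\nabla\psi(X_t(y),t)$. By truncation and mollification, $C^1$ functions of finite loss, as used in [7], give the same closure. Each element of $\mathcal V_\rho$ equals $F(X_t(y),t)$ for a unique $F\in\mathcal G$.

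The *weighted solution* $\nabla\psi_\rho\in\mathcal G$ is the field corresponding to the orthogonal projection of $P$ onto $\mathcal V_\rho$. It is the limit of the gradients of any minimizing sequence of (1.2).

For a finite measure $\mu$, put
$$L_t^\mu(\phi)=\int|\nabla\phi(X_t)-P_t|^2d\mu,\qquad m_t(\mu)=\inf_{\phi\in C_c^\infty(\mathbb R^d)}L_t^\mu(\phi).$$
Fix an even smooth probability density $\eta$, supported in $B_3$ and positive on $\overline B_2$. Set $\eta_\delta=\delta^{-d}\eta(\cdot/\delta)$. The following elementary facts are proved in Appendix B.

**Lemma 2.2.** *Let $\rho$ be a weight.*

*(a) $L_t^\rho(\psi_\rho(\cdot,t))=m_t(\rho)$ for almost every $t$.*

*(b) If $0\le\sigma\in C_c^\infty$ and $s\le T$, then*
$$\int_0^s\!\!\int|\nabla\psi_{\rho+\sigma}-\nabla\psi_\rho|^2\rho_t\,dx\,dt\le\int_0^s\big(m_t(\rho+\sigma)-m_t(\rho)\big)dt.$$

*(c) If $\mu$ is finite and compactly supported, then $\int_0^T\big(m_t(\rho+\mu*\eta_\delta)-m_t(\rho+\mu)\big)^+dt\to0$ as $\delta\to0$.*

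*(d) Let $\mu$ be finite and absolutely continuous. Given finitely many distinct points $x_i$ and vectors $p_i$, any $\phi\in C_c^\infty$ can be modified to equal $\phi(x_i)+p_i\cdot(x-x_i)$ near each $x_i$, with an arbitrarily small change of $L_t^\mu(\phi)$.*

For $t<T_*$ we have $m_t(\rho)=0$. Hence every weighted solution lies in the closed set
$$\mathcal G_u=\{F\in\mathcal G:\ F=\nabla u\text{ for }t<T_*\}.$$

### 2.3. The set of attainable solutions

**Theorem 2.3 (Every continuation is attainable).** *Let $d\ge3$ and assume (N1) and (N2). Then the closure in $\mathcal G$ of the set of weighted solutions is exactly $\mathcal G_u$.*

*More precisely, let $F\in\mathcal G_u$ and let $\rho_*$ be a smooth positive probability density. There are smooth positive probability densities $\rho^n$, each a constant multiple of $\rho_*$ outside a compact set, such that*
$$\nabla\psi_{\rho^n}\to F\ \text{ in }\mathcal G,\qquad \rho^n\rightharpoonup\rho_*\ \text{ as measures},\qquad \inf\mathscr L_{\rho^n}\to0.$$

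The convergence is measured against Lebesgue measure, while the $\rho^n$ are highly concentrated. There is thus no conflict with the density-weighted residual bound in [7, Theorem 3.1].

The theorem follows from a result that changes the solution on one time window and almost preserves its past. Call $I=[t_1,t_2]\subset(T_*,T]$ *admissible* if there are a closed ball $B$ and smooth maps $Y^\pm:B\times I\to\mathbb R^d$ such that
$$X_s(Y^\pm(x,s))=x,\qquad X_t(Y^+(x,s))\ne X_t(Y^-(x,s))\quad\text{for }t\in[0,t_2]\setminus\{s\}.\tag{2.3}$$
Subintervals of admissible intervals are admissible. Lemma 3.1 shows that every point of $(T_*,T]$ has an admissible relative neighbourhood.

**Proposition 2.4.** *Under the assumptions of Theorem 2.3, let $I=[t_1,t_2]$ be admissible, $\rho$ a weight, $\Psi\in C_c^\infty(\mathbb R^d\times[0,T])$, and $R,\varepsilon>0$. There is $0\le\sigma\in C_c^\infty$ such that*
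$$\|\nabla\psi_{\rho+\sigma}-\nabla\psi_\rho\|_{L^2(B_R\times(0,t_1))}+\|\nabla\psi_{\rho+\sigma}-\nabla\Psi\|_{L^2(B_R\times I)}<\varepsilon.$$

*Proof of Theorem 2.3.* Fix $R$ and $\varepsilon$. Since $\nabla\psi_{\rho_*}=F$ before $T_*$, there is $t'\in(T_*,T)$ such that these fields are $\varepsilon$-close in $L^2(B_R\times(0,t'))$. Choose $\Psi$ with $\nabla\Psi$ $\varepsilon$-close to $F$ in $L^2(B_R\times(0,T))$.

By compactness, $[t',T]$ splits into finitely many admissible intervals, say $m$. Start from $\rho_*$ and apply Proposition 2.4 to these intervals in chronological order, with tolerance $\varepsilon/m$. This gives a weight $\rho$, equal to $\rho_*$ outside a compact set, with
$$\|\nabla\psi_\rho-F\|_{L^2(B_R\times(0,T))}<3\varepsilon.$$

For the last two limits, take a finitely supported probability measure $\pi$ weakly close to $\rho_*$, and a large number $M$. By (2.2), its atoms $z_i$ have distinct images under $X_t$ for all but finitely many $t$. For such $t$, Lemma 2.2(d) with $p_i=P_t(z_i)$ gives $m_t(\rho+M\pi)=m_t(\rho)$.

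By parts (b) and (c), the weighted solution for $\rho+M\pi*\eta_\delta$ tends to $\nabla\psi_\rho$ as $\delta\to0$. For small $\delta$, the normalization of this weight is weakly close to $\rho_*$ and has minimal loss at most $(1+\inf\mathscr L_\rho)/M$. A diagonal sequence completes the proof. ∎

## 3. Construction of the density

In this section we prove Proposition 2.4. We build a network of curves and bound the resulting loss from below and from above.

### 3.1. Characteristics that meet for the first time

Let $K_t$ be the set of points $y$ that minimize $S_t$ on the fibre $X_t^{-1}(X_t(y))$. We use two classical facts about optimal trajectories [6, Chapter 6].

- The minimum is the value function, which is continuous. Thus $K_t$ is closed and $X_t(K_t)=\mathbb R^d$.
- If $y\in K_t$ and $0\le s<t$, then $y\notin\Sigma_s$, and $y$ is the unique point of $K_s$ in its $X_s$-fibre.

These imply $K_t\subset\operatorname{int}K_s$ for $s<t$. Indeed, minimizers over points near $X_s(y)$ lie near $y$, where $X_s$ is a local diffeomorphism.

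**Lemma 3.1.** *Every $t_0\in(T_*,T]$ has an admissible neighbourhood in $(T_*,T]$.*

*Proof.* Choose $s_0\in(T_*,t_0)$ with $t_0-s_0<\tau/2$. The set $K_{t_0}$ is nonempty. It is not all of $\mathbb R^d$, since some $\Sigma_s$ with $s<t_0$ is nonempty. It is therefore not open, and so the open set $U=\operatorname{int}K_{s_0}\setminus K_{t_0}$ is nonempty.

By (N1), $X_{t_0}(U)$ has an interior point. By Sard's theorem it contains a regular value $x_0=X_{t_0}(y^+)$ with $y^+\in U$. Choose $y^-\in K_{t_0}$ over $x_0$. The points $y^\pm$ are distinct, regular, and interior to $K_{s_0}$.

The implicit function theorem gives maps $Y^\pm$ near $(x_0,t_0)$ with disjoint ranges in $K_{s_0}$. The inequality in (2.3) holds for $t<s_0$ by uniqueness of minimizers. It holds for $s_0\le t\le s_0+\tau$ by (2.2). ∎

### 3.2. The network

Fix the data of Proposition 2.4 and the maps $Y^\pm$. Fix also a cube $Q$ centred at the origin, so large that
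$$|X_t(y)-X_t(z)|\ge1\qquad(0\le t\le T)\tag{3.1}$$
whenever $y$ is within distance $1$ of a corner of $Q$ and $z$ is in the range of $Y^\pm$. Constants $C$ depend only on these data.

Divide $Q$ into cubes $Q_0,\dots,Q_{N-1}$ of small side $h$ and centres $\bar y_i$, with $Q_0$ at a corner. Divide $I$ into *slots* $I_j=[s_j,s_j+\ell]$, where $\ell\le h^{d+2}$. Put
$$W(y,t)=\Psi(X_t(y),t)-S_t(y),\qquad \Theta(x,s)=S_s(Y^+(x,s))-S_s(Y^-(x,s)).$$

By (2.1), $\nabla_x\Theta=P_s(Y^+)-P_s(Y^-)\ne0$. Let $B'$ be the ball concentric with $B$ of half the radius. Then $\Theta(B',s)$ is an interval whose length has a lower bound $\kappa>0$ for $s\in I$. Fix an integer $n\ge1$ with $n\kappa\ge2\sup_{Q\times I}|W|$. For every $i\ge1$ and every $j$, we can choose $\bar x_1,\dots,\bar x_{2n}\in B'$ such that
$$\sum_{k=1}^{2n}(-1)^k\Theta(\bar x_k,s_j)=W(\bar y_i,s_j)-W(\bar y_0,s_j).$$
We suppress the indices $(i,j)$ on $\bar x_k$ and on the objects built from it.

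Choose points $y_i\in B(\bar y_i,\ell)$, called *nodes*, and points $x_k\in B(\bar x_k,\ell)$ for all $(i,j,k)$. Together they form a parameter $\omega$ in a product $\Omega$ of open balls.

The *chain* $(i,j)$ consists of the following pieces.

- For $1\le k\le2n$, with upper signs for even $k$, put
$$a_k=Y^\pm(x_k,s_j),\qquad b_k=Y^\mp(x_k,s_j),\qquad \beta_k(s)=Y^\pm(X_s(b_k),s),\quad s\in I_j.$$
The $k$th *switch* has two *terminals*: the arc $\beta_k(I_j)$, which starts at $a_k$, and the point $b_k$.
- Put $b_0=y_0$ and $a_{2n+1}=y_i$. For $0\le k\le2n$, the $k$th *wire* is the segment $\gamma_k(s)=(1-s)b_k+sa_{k+1}$, $0\le s\le1$.

For small $h$ these are well defined, and local uniqueness of the inverse gives $b_k=Y^\mp(X_s(b_k),s)$ on $I_j$. Hence, by (2.3), for $t\le t_2$,
$$X_t(b_k)\in X_t(\beta_k(I_j))\iff t\in I_j.\tag{3.2}$$
In that case $X_t(b_k)=X_t(\beta_k(t))$. The choice of the $\bar x_k$ gives
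$$\Big|\sum_{k=1}^{2n}\big(S_t(a_k)-S_t(b_k)\big)-W(y_i,t)+W(y_0,t)\Big|\le C\ell\qquad(t\in I_j).\tag{3.3}$$

Let $\Gamma$ be the union of all chains. Define
$$\nu=h^d\sum_i|y-y_i|^{1-d}\mathbf 1_{Q_i}\,dy,\qquad \mu=\nu+\frac1h\sum_{\rm wires}\gamma_\#(ds|_{[0,1]})+\frac\ell h\sum_{\rm arcs}\beta_\#(ds|_{I_j}).$$
The mass of $\nu$ is at most $Ch$. There are at most $Ch^{-d}/\ell$ arcs, each of mass $\ell^2/h$, so their total mass is also at most $Ch$. We will take $\sigma=\mu*\eta_\delta$.

### 3.3. Lower bound on the loss

**Lemma 3.2.** *Fix the network. For all sufficiently small $\delta$, all $t\in I$ and all $\phi\in C_c^\infty$,*
$$\inf_{c\in\mathbb R}\int_Q|\phi(X_t(y))-\Psi(X_t(y),t)-c|^2dy\le Ch\big(1+L_t^{\rho+\sigma}(\phi)\big).$$

*Proof.* Write $L=1+L_t^{\rho+\sigma}(\phi)$, $f=\phi\circ X_t$ and $w=f-S_t$. By (2.1), $|\nabla w|\le C|\nabla\phi(X_t)-P_t|$. Let a bar denote the average over a ball of radius $\delta\le h$. Jensen's inequality gives
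$$\int|\nabla\bar w|^2d\mu\le C\int|\nabla w|^2\sigma\le CL,\qquad \int_Q|w-\bar w|^2\le C\delta^2L.\tag{3.4}$$

Let $t\in I_j$ and consider the chain $(i,j)$. Wires and arcs have speed at most $C$. By Cauchy–Schwarz and the definition of $\mu$,
$$|\bar w(a_{k+1})-\bar w(b_k)|^2\le ChL,\qquad |\bar w(\beta_k(t))-\bar w(a_k)|^2\le ChL.\tag{3.5}$$

Next we cross a contact. Let $z$ be $b_k$ or $\beta_k(t)$, and let $x$ be their common image under $X_t$. Primed constants may depend on the network, but not on $\delta,t,\phi$.

Since $z$ lies on a wire or an arc, $\mu(B(z,\delta))\ge c'\delta$. Thus $\sigma\ge c'\delta^{1-d}$ on $B(z,\delta)$. Also $X_t(B(z,\delta))\supset B(x,c\delta)$, by means of $Y^\pm$. A change of variables and Poincaré's inequality give
$$\delta^{-d}\!\int_{B(x,c\delta)}|\phi-\bar f(z)|^2\le C\delta^{2-d}\!\int_{B(z,\delta)}|\nabla f|^2\le C'\delta\int|\nabla f|^2\sigma\le C'\delta L.$$
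Applying this to both choices of $z$ yields $|\bar f(b_k)-\bar f(\beta_k(t))|^2\le C'\delta L$. This is at most $hL$ for small $\delta$. Since $|\beta_k(t)-a_k|\le C\ell$, we obtain
$$\big|\bar w(b_k)-\bar w(\beta_k(t))-S_t(a_k)+S_t(b_k)\big|^2\le ChL.$$
Summing along the chain and using (3.3) and (3.5),
$$\big|\bar w(y_i)-W(y_i,t)-c_0\big|^2\le ChL,\qquad c_0=\bar w(y_0)-W(y_0,t).\tag{3.6}$$

Finally, Cauchy–Schwarz along rays from $y_i$, followed by integration in polar coordinates, gives
$$\int_{Q_i}|\bar w-\bar w(y_i)|^2\le Ch^{d+1}\int_{Q_i}|\nabla\bar w|^2|y-y_i|^{1-d}dy=Ch\int_{Q_i}|\nabla\bar w|^2d\nu.$$
Sum over $i$, and use (3.4), (3.6) and $\operatorname{osc}_{Q_i}W(\cdot,t)\le Ch$. The result is $\int_Q|w-W-c_0|^2\le ChL$, which is the assertion. ∎

### 3.4. General position and capacity

A *joint* is a node or a switch. Each joint depends on its own block of $d$ coordinates of $\omega$. An *open wire* is a wire restricted to $0<s<1$. The condition $d\ge3$ is used in the next two lemmas.

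**Lemma 3.3.** *Fix $t$ with $\Sigma'_t$ countable. For almost every $\omega$, the following hold.*

*(G1) The images under $X_t$ of the joints and of the open wires are pairwise disjoint, and each $X_t\circ\gamma$ is injective.*

*(G2) $X_t(\Gamma)$ avoids $X_t(\Sigma'_t)$. On each wire or arc, only countably many parameter values are mapped into the caustic.*

*Proof.* We first claim that $Z=\{(y,z):X_t(y)=X_t(z)\}$ satisfies $\dim Z\le2d-3$. The pairs with a regular member form manifolds of dimension $d\le2d-3$. Near a point $y\notin\Sigma'_t$, two components of $X_t$ can be completed to a coordinate system. There, a pair in $Z$ is determined smoothly by $z$ and $d-2$ free coordinates. If $z\in\Sigma_t$, this gives dimension at most $(d-1)+(d-2)$. The same holds with $y$ and $z$ exchanged. The remaining pairs are countable, which proves the claim.

The same coordinates show that each fibre of $X_t$ has dimension at most $d-2$. Since $X_t$ is a local diffeomorphism off $\Sigma_t$, we get
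$$\dim X_t^{-1}(X_t(\Sigma'_t))\le d-2,\qquad \dim X_t^{-1}(X_t(\Sigma_t))\le d-1.\tag{3.7}$$

Regard nodes and points $b_k$ as constant curves. For a fixed curve parameter, a point of a joint is a locally invertible function of that joint's block. A point of an open wire is a locally invertible function of the block of either end.

Consider two points $y,z$ of the network, with curve parameters $s,s'$, whose images are required by (G1) to differ. The map $\omega\mapsto(y,z)$ is a submersion in each possible case.

- If they lie in different joints, they depend on different blocks.
- If they lie on the same wire with $s\ne s'$, they determine its two ends by an invertible linear map.
- Otherwise one of them, say $y$, lies on an open wire, and $z$ lies in a joint or on another wire. Two wires share at most one joint, so one block moves $y$ freely and leaves $z$ fixed.

The set of $(\omega,s,s')$ with $(y,z)\in Z$ therefore has dimension at most $\dim\Omega+2-3$. Its projection to $\Omega$ is null. This proves (G1).

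By (3.7), the two exceptional sets of pairs $(\omega,s)$ in (G2) have dimensions at most $\dim\Omega-1$ and $\dim\Omega$. The first has null projection to $\Omega$. The second has a countable fibre over almost every $\omega$. ∎

**Lemma 3.4.** *Assume (G2), and let $E=X_t(\Gamma)$. There are functions $\chi\in C_c^\infty$, equal to $1$ near $E$, for which $\int(\chi^2+|\nabla\chi|^2)\rho_t\,dx$ is arbitrarily small.*

*Proof.* By (G2), $E$ is a countable union of compact sets $E_m$. Each is either a point or a Lipschitz curve disjoint from the caustic. We claim that for small $r$,
$$\int_{\operatorname{dist}(x,E_m)<r}\rho_t\,dx\le C_mr^2.$$
For a curve this holds because $\rho_t$ is locally bounded off the caustic and $d-1\ge2$. For a point, the fibre is compact and avoids $\Sigma'_t$. It is covered by finitely many charts in which two components of $X_t$ are coordinates, and the bound follows.

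Put
$$\chi_m=\min\Big\{1,\frac{\log^+(r/\operatorname{dist}(x,E_m))}{\log(1/r)}\Big\}.$$
This function equals $1$ within distance $r^2$ of $E_m$. A sum over dyadic shells bounds $\int(\chi_m^2+|\nabla\chi_m|^2)\rho_t$ by $CC_m/\log(1/r)$.

Choose $r=r_m$ so that these bounds have a small sum. Finitely many of the open sets $\{\operatorname{dist}(\cdot,E_m)<r_m^2\}$ cover $E$. Take the maximum of the corresponding $\chi_m$ and mollify it. The mollified gradients converge boundedly almost everywhere, hence in $L^2(\rho_t)$. ∎

### 3.5. Upper bound on the loss

**Lemma 3.5.** *There is $\omega\in\Omega$ such that, for almost every $t\le t_2$,*
$$m_t(\rho+\mu)\le L_t^\rho(\phi)+Ch\big(1+\|\nabla\phi\|_\infty^2\big).\tag{3.8}$$
*Here $\phi=\Psi(\cdot,t)$ if $t\in I$, while $\phi\in C_c^\infty$ is arbitrary if $t<t_1$.*

*Proof.* The left side is upper semicontinuous in $(t,\omega)$, and countably many $\phi$ suffice for $t<t_1$. By Fubini's theorem, (N2) and Lemma 3.3, it is enough to prove (3.8) for a fixed pair $(t,\omega)$ satisfying (G1) and (G2).

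*Step 1: values at nodes and terminals.* Put $v(y_i)=\phi(X_t(y_i))$. We assign a constant value $v$ to each terminal, and define the defect of the wire $\gamma_k$ by
$$e_k=v(a_{k+1})-v(b_k)-S_t(a_{k+1})+S_t(b_k).$$
In the chain $(i,j)$, work backwards from $y_i$, choosing $v(a_k)=v(b_k)$ so that $e_k=0$ for $k\ge1$.

If $t\in I_j$, summing the defects and using (3.3) gives $|e_0|\le C\ell$. If $t\notin I_j$, the two terminals of the first switch have disjoint images by (3.2). We then change the value on its arc so that $e_0=0$.

Thus terminals with intersecting images have equal values. Since $t$ lies in at most two slots,
$$h^{-1}\sum_{\rm wires}e^2\le CN\ell^2/h\le Ch.\tag{3.9}$$

*Step 2: gradients along wires.* For a wire $\gamma$ with defect $e$, put $\xi=X_t\circ\gamma$ and $p=P_t\circ\gamma$. By (2.1), the field $q=p+e\,\xi'/\|\xi'\|_{L^2}^2$ satisfies
$$\int_0^1q\cdot\xi'\,ds=v(\gamma(1))-v(\gamma(0)).\tag{3.10}$$
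Only wires starting at $y_0$ can have $e\ne0$, and for these $\|\xi'\|_{L^2}\ge1$ by (3.1). Hence $\|q-p\|_{L^2}\le|e|$.

By (G1) and (G2), the open set $O=\{s\in(0,1):\xi'(s)\ne0\}$ has full measure. We may therefore replace $q$ by an arbitrarily $L^2$-close element of $C_c^\infty(O;\mathbb R^d)$ that satisfies the same linear constraint (3.10). By (3.9), we can arrange that
$$h^{-1}\sum_{\rm wires}\|q-p\|_{L^2}^2\le Ch.\tag{3.11}$$

*Step 3: extension from the network.* We prescribe a value and a gradient at each point of $E=X_t(\Gamma)$. On the image of a node or terminal, prescribe $(v,0)$. At $\xi(s)$, prescribe $(V(s),q(s))$, where
$$V(s)=v(\gamma(0))+\int_0^sq\cdot\xi'.$$
These data are consistent by (G1), Step 1 and (3.10).

Near each point of $E$ they are realized by a smooth function.

- Near the image of a node or terminal, $E$ contains only points with the same constant data. This follows from (G1), compactness, and the vanishing of $q$ near the ends of each wire.
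- Near $\xi(s_0)$ with $0<s_0<1$, the set $E$ consists only of points $\xi(s)$ with $s$ near $s_0$. If $s_0\notin\operatorname{supp}q$, a constant function works.
- If $s_0\in\operatorname{supp}q$, then $\xi'(s_0)\ne0$. The map $(s,\zeta)\mapsto\xi(s)+\zeta$, with $\zeta\perp\xi'(s_0)$, is a local chart. The function $V(s)+q(s)\cdot\zeta$ has the prescribed value and gradient at $\zeta=0$.

Glue these functions by a partition of unity. The terms containing derivatives of the partition cancel on $E$. We obtain $f\in C_c^\infty$ with the prescribed data on all of $E$. By (3.11) and the bound on the mass of the arcs,
$$L_t^{\mu-\nu}(f)\le Ch.$$

*Step 4: insertion into $\phi$.* By Lemma 2.2(d), there is $\phi_1\in C_c^\infty$, equal to $v(y_i)$ near each $X_t(y_i)$, with $L_t^{\rho+\nu}(\phi_1)\le L_t^{\rho+\nu}(\phi)+h$. With $\chi$ from Lemma 3.4, put
$$\phi_2=\phi_1+\chi(f-\phi_1).$$
Then $\phi_2=f$ near $E$, so $L_t^{\mu-\nu}(\phi_2)\le Ch$.

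The function $(f-\phi_1)\circ X_t$ vanishes on a neighbourhood of the nodes that does not depend on $\chi$. Outside that neighbourhood, $\nu$ is bounded by a multiple of $\rho\,dy$. Lemma 3.4 therefore lets us choose $\chi$ with $L_t^{\rho+\nu}(\phi_2)\le L_t^{\rho+\nu}(\phi_1)+h$.

Altogether, $m_t(\rho+\mu)\le L_t^{\rho+\nu}(\phi)+Ch$. Since $\nu$ has mass at most $Ch$, this gives (3.8). ∎

### 3.6. Proof of Proposition 2.4

Put $r=\nabla\Psi(X_t,t)-P_t$. Given $\varepsilon'>0$, choose $R'\ge R$ so that the set $A=\{(y,t):t\in I,\ |X_t(y)|<R'\}$ satisfies
$$\int_{(\mathbb R^d\times I)\setminus A}|r|^2\rho\,dy\,dt<\varepsilon'.$$
Choose $Q$ in section 3.2 large enough to contain every $X_t^{-1}(B_{R'})$.

For each $h$, take $\omega$ from Lemma 3.5. Then take $\delta$ so small that Lemma 3.2 applies and the integral in Lemma 2.2(c) is at most $h$. Write $\sigma_h=\mu*\eta_\delta$ and $\psi_h=\psi_{\rho+\sigma_h}$.

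Integrate (3.8) in time. On $(0,t_1)$, use a fixed member of a minimizing sequence for $\mathscr L_\rho$, let $h\to0$, and then pass along the sequence. On $I$, use $\Psi$. We obtain
$$\limsup_{h\to0}\int_0^{t_1}m_t(\rho+\sigma_h)\,dt\le\int_0^{t_1}m_t(\rho)\,dt,\tag{3.12}$$
$$\limsup_{h\to0}\int_Im_t(\rho+\sigma_h)\,dt\le\int_A|r|^2\rho\,dy\,dt+\varepsilon'.\tag{3.13}$$
By (3.12) and Lemma 2.2(b), $\nabla\psi_h\to\nabla\psi_\rho$ in $L^2(B_R\times(0,t_1))$.

Let $\zeta$ be a smooth field compactly supported in $B_{R'}\times I$. Integrate by parts and apply Lemma 3.2 to a minimizing sequence for $\mathscr L_{\rho+\sigma_h}$. Since $X_t(Q)\supset B_{R'}$, this gives
$$\Big|\iint(\nabla\psi_h-\nabla\Psi)\cdot\zeta\,dx\,dt\Big|^2\le C_\zeta h\Big(1+\int_Im_t(\rho+\sigma_h)\,dt\Big)\longrightarrow0.$$

By (3.13) and Lemma 2.2(a), $\nabla\psi_h$ is bounded in $L^2(B_{R'}\times I;\rho_t\,dx\,dt)$. This space embeds continuously in the unweighted one, so the only weak limit point is $\nabla\Psi$. Equivalently, $r_h=\nabla\psi_h(X_t,t)-P_t$ converges weakly to $r$ in $L^2(A;\rho\,dy\,dt)$.

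In the norm of that space, (3.13) gives $\limsup\|r_h\|^2\le\|r\|^2+\varepsilon'$. Hence $\limsup\|r_h-r\|^2\le\varepsilon'$, and so
$$\limsup_{h\to0}\int_I\!\int_{B_R}|\nabla\psi_h-\nabla\Psi|^2\rho_t\,dx\,dt\le\varepsilon'.$$
The lower bound for $\rho_t$ on $B_R$ does not depend on $\varepsilon'$. Taking first $\varepsilon'$ and then $h$ small proves the proposition. ∎

## 4. Consequences and examples

### 4.1. Low dimensions

For a short time after $T_*$, there is always a region reached by only one characteristic. Indeed, $\det DX_{T_*}\ge0$ and $X_{T_*}$ has degree one, so each regular value $x_0$ has exactly one preimage. By properness, there is a cylinder $B(x_0,3r)\times(T_*,t')$ over which $X_t$ has a single smooth inverse. The function $u_1=S_t\circ X_t^{-1}$ solves (1.1) classically there.

Theorem 2.3 allows arbitrary gradient fields even in this cylinder. In low dimensions the maximum principle prevents this.

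**Theorem 4.1.** *If $d\le2$, the weighted solutions are not dense in $\mathcal G_u$.*

*Proof.* Put $w=\psi_\rho-u_1$ in the cylinder, and centre all balls at $x_0$. The orthogonality defining $\psi_\rho$ gives $\nabla\cdot(\rho_t\nabla w)=0$ for almost every $t\in(T_*,t')$. Here $\rho_t$ is smooth and positive.

If $d=1$, then $\rho_tw'$ is constant, so $w(\cdot,t)$ is monotone. If $d=2$, the maximum principle gives $\operatorname{osc}_{B_r}w\le\int_{\partial B_s}|\nabla w|$ for $r<s<2r$. Averaging in $s$,
$$\operatorname{osc}_{B_r}w\le\frac1r\int_{B_{2r}\setminus B_r}|\nabla w|\,dx.$$
Both properties pass, for almost every $t$, to limits in $\mathcal G$. Both fail if $w$ is a nonzero smooth function supported in $B_r$. ∎

### 4.2. Generic densities

The densities of section 3 are very special, but their existence has a consequence for ordinary ones. Fix a weight $\rho_*$. Let $\mathcal A=\{a\in C_b^\infty(\mathbb R^d):\inf a>0\}$, a convex open subset of a Fréchet space.

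**Corollary 4.2.** *Assume the hypotheses of Theorem 2.3.*

*(a) If a continuous polynomial $\mathcal R$ on $\mathcal G$ does not vanish identically on $\mathcal G_u$, then $\mathcal R(\nabla\psi_{a\rho_*})\ne0$ for an open dense set of $a\in\mathcal A$.*

*(b) Let $H=\frac12|p|^2+V(x)$. For a residual set of $a\in\mathcal A$, the field $F=\nabla\psi_{a\rho_*}$ satisfies*
$$\partial_tF+\nabla\big(H(x,F)\big)=0\tag{4.1}$$
*in the sense of distributions on no nonempty open subset of $\mathbb R^d\times(T_*,T)$.*

*Proof.* The space $\mathcal V=\mathcal V_{a\rho_*}$ does not depend on $a$. Let $\Pi$ be the orthogonal projection onto it in $L^2(\rho_*\,dy\,dt)$. The normal equations give
$$\nabla\psi_{a\rho_*}(X_t,t)=(\Pi a|_{\mathcal V})^{-1}\Pi(aP).$$
The inverted operator is coercive. This expression is therefore continuous in $a$ and real analytic along segments of $\mathcal A$, and so is $\mathcal R(\nabla\psi_{a\rho_*})$.

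By Theorem 2.3, the latter is nonzero at some $a_1\in\mathcal A$. It has only finitely many zeros on the segment from any $a$ to $a_1$. This proves (a).

For (b), take a countable base of balls in $\mathbb R^d\times(T_*,T)$. On each ball, some element of $\mathcal G_u$ violates (4.1). Hence for some test field $\zeta$ supported in the ball, the continuous quadratic polynomial
$$\mathcal R(F)=\iint\big(F\cdot\partial_t\zeta+H(x,F)\,\nabla\cdot\zeta\big)dx\,dt$$
is not identically zero on $\mathcal G_u$. Apply (a) and Baire's theorem. ∎

Equation (4.1) is the gradient form of (1.1) for which [7, Theorem 2.1] proves consistency at zero loss. For a generic density it holds everywhere before $T_*$ and on no open set afterwards, however far from the caustic.

**Remark 4.3.** The scheme is stable under uniformly small relative changes of the density. Let $1\le a\le\Lambda$, and put $r=P-\nabla\psi_\rho(X)$ and $e=(\nabla\psi_{a\rho}-\nabla\psi_\rho)(X)$. In $L^2(\rho\,dy\,dt)$, the two normal equations give $\langle ae,e\rangle=\langle(a-\frac{\Lambda+1}2)r,e\rangle$. Hence
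$$\|e\|\le\tfrac12(\Lambda-1)\,(\inf\mathscr L_\rho)^{1/2}.$$
Theorem 2.3 shows that there is no such continuity, at any smooth positive density, for weak convergence of measures.

### 4.3. Examples

The thirty-dimensional test in [7, section H.2] has
$$H=\tfrac12|p|^2+\cos(2x_{10}+0.4)+\cos(2x_{20}+0.4),\qquad g=\sin(x_{10}+0.15)+\sin(x_{20}+0.15).$$
The data are analytic and $\operatorname{rank}DX_t\ge28$, so (N1) and (N2) hold. Theorem 2.3 and Corollary 4.2 apply on every horizon $T>T_*$, with $\rho_*$ the Gaussian mixture used there.

Some restriction on the data is necessary. In the harmonic example of [7, section 4.3.1], the field $\cot(t+\frac\pi4)\,x$ fits all momenta at almost every time, whatever the density. That example violates both (N1) and our boundedness assumptions.

## 5. Conclusion

We have identified the closure of the set of weighted solutions for nondegenerate data in dimension at least three. It consists of all gradient fields that are classical before the first caustic. Any theory of the weighted solution beyond that time must therefore involve the sampling density, or restrict it quantitatively.

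Three questions remain open.

- Can (N2) be removed? It excludes radial data for which whole spheres focus at the origin during an interval of times. Wires crossing such a sphere cannot be kept apart.
- What is the closure for $d=2$? Theorem 4.1 gives a necessary condition only.
- How large must the ratio $\sup a/\inf a$ be to reach a given field with a given accuracy? Remark 4.3 gives a lower bound, but our construction gives no rate.

## Appendix A. Proof of Proposition 2.1

For analytic data, $J=\det DX_t$ is analytic. It is not identically zero, since $X_t$ is onto. Its zeros have finite order, so they are covered by the hypersurfaces $\{\partial^\beta J=0,\ \nabla\partial^\beta J\ne0\}$. This gives (N1).

For the second assertion, let $p,G,G'$ be the derivatives of $g+\tilde g$ at $y$ of orders one, two and three. Products of at most three factors $\sin(y_i-z_i)$ span all $3$-jets at $z$. Hence $(\tilde g,y,t)\mapsto(y,t,p,G,G')$ is a submersion.

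The linearized flow carries the graph of $G$ to a Lagrangian subspace. The corank of $DX_t(y)$ is the dimension of its intersection with the vertical subspace. For fixed $(y,t,p)$, the symmetric matrices $G$ parametrize in this way an open subset of the Lagrangian Grassmannian.

The Lagrangian subspaces meeting a fixed one in dimension $k$ form a submanifold of codimension $k(k+1)/2$ [1]. By Sard's theorem, for almost every $\tilde g$, the pairs $(y,t)$ of corank $k$ therefore form a submanifold of that codimension, possibly empty.

For $k\ge d-1$ its dimension is at most $d+1-d(d-1)/2\le1$. It meets almost every time slice in a countable set, which proves (N2). For $k\ge2$ its dimension is at most $d-2$, so all its time slices satisfy the bound in (N1).

It remains to treat corank one. This set is locally given by $\varphi(y,t,p,G)=0$, where $M=\partial_G\varphi$ is a nonzero symmetric matrix. The total $y$-gradient of $\varphi$ equals $G'[M,\cdot]$ plus terms independent of $G'$.

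The map $G'\mapsto G'[M,\cdot]$ is onto $\mathbb R^d$. Indeed, if $v$ annihilates its range, then taking $G'=\xi^{\otimes3}$ gives $(\xi^\top M\xi)(\xi\cdot v)=0$ for all $\xi$, so $v=0$.

The simultaneous vanishing of $\varphi$ and its total $y$-gradient thus has codimension $d+1$. For almost every $\tilde g$, it occurs at only countably many $(y,t)$. Away from these points, the corank-one part of each $\Sigma_t$ is a hypersurface. This proves (N1). ∎

## Appendix B. Proof of Lemma 2.2

Mollification in $t$ shows that $\mathcal V_\rho$ is stable under multiplication by bounded measurable functions of $t$.

(a) Along a subsequence of a minimizing sequence, the fields $\nabla\psi(X_t,t)$ converge in $L^2(\rho\,dy)$ for almost every $t$. Hence $L_t^\rho(\psi_\rho)\ge m_t(\rho)$ almost everywhere.

Conversely, let $(\phi_k)$ be dense in $C_c^\infty$ for the norm $\|\nabla\cdot\|_\infty$. Selecting at each time the best of $\phi_1,\dots,\phi_K$ gives an element of $\mathcal V_\rho$. Its loss is $\int_0^T\min_{k\le K}L_t^\rho(\phi_k)\,dt$, which tends to $\int_0^Tm_t(\rho)\,dt$. So equality holds almost everywhere.

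(b) The weights $\rho$ and $\rho+\sigma$ are comparable, so $\mathcal V_{\rho+\sigma}=\mathcal V_\rho$. By orthogonality, the left side equals $\int_0^s\big(L_t^\rho(\psi_{\rho+\sigma})-L_t^\rho(\psi_\rho)\big)dt$. Now use $L_t^\rho\le L_t^{\rho+\sigma}$ and (a).

(c) For fixed $\phi$ and $t$, we have $L_t^{\mu*\eta_\delta}(\phi)\to L_t^\mu(\phi)$. The integrand therefore tends to zero pointwise. Testing with $\phi=0$ bounds it uniformly, and dominated convergence applies.

(d) Let $\theta\in C_c^\infty(B_1)$ equal $1$ near the origin. Add to $\phi$ the function
$$\sum_i\theta\Big(\frac{x-x_i}r\Big)\big(\phi(x_i)+p_i\cdot(x-x_i)-\phi(x)\big).$$
Its gradient is bounded independently of $r$ and is supported in $\bigcup_iB(x_i,r)$. By (N1), the $\mu$-measure of the preimage of this set under $X_t$ tends to zero with $r$. ∎
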